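# ATTRACTING CYCLES OF QUADRATICALLY CONVERGENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Chen studied the quadratically convergent algorithms $z+M(f(z),f'(z))$, with $M$ analytic on $\mathbb C\times(\mathbb C\setminus\{0\})$, and suggested using them to remove attracting cycles of Newton's method. We show that every such algorithm other than Newton's creates new cycles. As $f$ ranges over the complex quadratic polynomials, with arbitrary leading coefficient, it has superattracting cycles of arbitrarily large period. Thus Cayley's theorem on quadratics characterizes Newton's method in this class. For $k\ge2$, the same conclusion holds in degree $k+1$ for every one-point algorithm that uses $k$ derivatives and has order $k+1$ at all simple zeros, under regularity assumptions that admit both rational and transcendental formulas.

## 1. INTRODUCTION

An iterative algorithm that converges quickly near a zero may still fail on an open set of initial points, because it has an attracting cycle. For Newton's method this never happens with a quadratic polynomial. By the theorem of Schröder and Cayley [4, 16], if the two zeros are distinct, the iteration converges from every point not equidistant from them. It does happen with cubics: for $\frac12z^3-z+1$ the points $0$ and $1$ form a superattracting cycle.

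Chen [5] extended Smale's theory of approximate zeros to all quadratically convergent algorithms of the form $z+M(f(z),f'(z))$. One of his reasons was that a well-chosen $M$ might remove attracting cycles of Newton's method, and he gave an $M$ that removes the cycle above. We ask what such a change costs. *Can Newton's method be altered at all, within this class, without losing Cayley's theorem?* We have not found this question in the literature. The answer is no, however small the alteration and however complicated the function $M$.

The closest earlier result is McMullen's theorem [13], which answered a question of Smale [17]: no rational purely iterative algorithm is generally convergent in a degree $d\ge4$. McMullen also found a generally convergent algorithm for cubics. His arguments concern algebraic families of rational maps and do not cover transcendental $M$, for which the iteration has essential singularities. Attracting cycles have been studied for many individual methods, including Newton's [3], König's [2], Halley's [12], the Chebyshev–Halley family [6], and two simultaneous methods [9, 15]. Our theorems apply to whole classes of algorithms, and they begin in degrees two and three, where McMullen's impossibility theorem does not hold.

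The proof uses the fact that the algorithm does not see the leading coefficient of $f$. This coefficient can be chosen so that the initial point is a critical point of the iteration, and we obtain a family with a marked critical point, parametrized by the whole plane. If the marked point were never periodic, it would converge to a zero for all parameters outside a set of capacity zero. Its rate of convergence would then be a nonconstant negative subharmonic function on the plane, which is impossible.

For rational families, the use of Montel's theorem to make a critical point periodic, and of subharmonic functions to detect bifurcations, is standard (cf. [7]). Astorg, Benini, and Fagella [1] made active critical points periodic in transcendental families that are *natural*, that is, quasiconformally equivalent to a fixed map. Our families need not be natural, and the iterates of the marked point need not have any common domain in the parameter plane. We therefore replace Montel's theorem by a counting argument. It shows that the Nevanlinna characteristic of the $n$th iterate grows at most like $(3/2)^n$, too slowly to offset the doubling of precision near a zero.

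## 2. NOTATIONS AND STATEMENTS OF THE RESULTS

Let $k\ge1$ and $W=\{(u_0,\dots,u_k)\in\mathbb C^{k+1}:u_1\ne0\}$. For a polynomial $f$, put
$$J_f(z)=(f(z),f'(z),\dots,f^{(k)}(z)),\qquad I_f(z)=z+M(J_f(z)).$$
We impose three conditions on $M$.

- (a) $M$ is meromorphic on $W$, and its points of indeterminacy, if any, lie in the zero set of a nonzero polynomial $Q$.
- (b) $M$ is analytic at every point of $W$ with $u_0=0$.
- (c) $I_f(z)-\zeta=O((z-\zeta)^{k+1})$ at every simple zero $\zeta$ of every polynomial $f$.

Condition (a) holds if $M$ is analytic on $W$, and also if $M$ is rational. The order in (c) is the highest possible for a one-point method with $k$ derivatives [18]. For $k=1$ we write $M(u,v)$, and given (b), condition (c) says that
$$M(0,v)=0,\qquad \frac{\partial M}{\partial u}(0,v)=-\frac1v. \tag{2.1}$$
Chen's algorithms are the analytic functions on $\mathbb C\times(\mathbb C\setminus\{0\})$ satisfying (2.1). Newton's method is $M=-u/v$.

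**Definition.** A *cycle* of $I_f$ of period $n$ is a set of $n$ points $w\in\mathbb C$, permuted cyclically by $I_f$, such that $J_f(w)\in W$ and $M$ is analytic at $J_f(w)$. It is *attracting* if the product of the numbers $I_f'(w)$ has modulus less than $1$, and *superattracting* if the product is $0$. The algorithm is *generally convergent in degree $d$* if the pairs $(f,z)$ for which $I_f^n(z)$ converges to a zero of $f$ are dense among all pairs with $\deg f=d$ and $z\in\mathbb C$.

*Remark.* A cycle of period greater than one contains no zero of $f$. Polynomials have complex coefficients and are not required to be monic.

**Theorem 1.** *Let $M$ be analytic on $\mathbb C\times(\mathbb C\setminus\{0\})$ and satisfy (2.1). If $M\ne-u/v$, then for every $n_0\ge1$ there is a quadratic polynomial $f$ such that $I_f$ has a superattracting cycle of period greater than $n_0$.*

This is a special case of the following.

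**Theorem 2.** *Let $k\ge1$, and let $M$ satisfy (a), (b), and (c). If $k=1$, assume that $M\neq-u/v$. Then for every $n_0\ge1$ there is a polynomial $f$ of degree $k+1$ such that $I_f$ has a superattracting cycle of period greater than $n_0$.*

An attracting cycle persists, together with a neighborhood that it attracts, under small changes of $f$. Such changes include the addition of small terms of higher degree. Combining Theorem 2 with Cayley's theorem and the cubic in §1, we obtain the following.

**Corollary 1.** *Let $M$ satisfy (a), (b), and (c), and let $d\ge k+1$. The algorithm is generally convergent in degree $d$ if and only if $k=1$, $d=2$, and it is Newton's method.*

For $k=2$, Corollary 1 contains the usual family of third-order methods with a weight function.

**Corollary 2.** *Let $H$ be meromorphic on $\mathbb C$, with $H(0)=1$ and $H'(0)=1/2$. The algorithm*
$$z-\frac{f}{f'}\,H\!\left(\frac{ff''}{f'^2}\right)$$
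*is not generally convergent in any degree $d\ge3$.*

Here $M$ has no points of indeterminacy in $W$, and (b) and (c) follow by Taylor expansion. The methods of Halley and Chebyshev correspond to $H(x)=2/(2-x)$ and $H(x)=1+x/2$.

## 3. A FAMILY WITH A MARKED CRITICAL POINT

In this section and the next, $M$ satisfies the hypotheses of Theorem 2. For $b=(b_1,\dots,b_k)$ with $b_1\ne0$, and $a\in\mathbb C$, let
$$g_{b,a}(x)=b_1x+\dots+b_kx^k+ax^{k+1}.$$
By (b) and (c),
$$I_{g_{b,a}}(x)=x^{k+1}P(x,b,a), \tag{3.1}$$
where $P$ is analytic near the set $x=0$.

**Lemma 3.1.** $P(0,b,a)=P(0,b,0)+(-1)^{k+1}a/b_1$.

*Proof.* Fix $b$ and $a$. For small $x$, the polynomial $h(w)=g_{b,a}(w)-a(w-x)^{k+1}$ has degree at most $k$, and $J_h(x)=J_{g_{b,a}}(x)$. It has a simple zero
$$\xi=a(-x)^{k+1}/b_1+o(x^{k+1}),$$
and $h(\xi+y)=g_{b',0}(y)$, where $b'\to b$ as $x\to0$. So
$$x^{k+1}P(x,b,a)=I_h(x)=\xi+(x-\xi)^{k+1}P(x-\xi,b',0).$$
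Divide by $x^{k+1}$ and let $x\to0$. $\square$

Thus $P(0,b,\cdot)$ has a single zero $\alpha_0(b)$, which is simple. By the implicit function theorem, near the set $\{x=0,\ a=\alpha_0(b)\}$ we have
$$P=(a-\alpha(x,b))\,E(x,b,a),\qquad \alpha(x,b)=\sum_{j\ge0}\alpha_j(b)x^j. \tag{3.2}$$
Here $E$ is analytic and has no zeros, and each $\alpha_j$ is analytic for $b_1\ne0$.

The next lemma is the step at which Newton's method is singled out.

**Lemma 3.2.** *There is a $j\ge1$ with $\alpha_j\not\equiv0$.*

*Proof.* Suppose not. For every $b$, the polynomial $g=g_{b,\alpha_0(b)}$ then satisfies $I_g=0$ near $0$. The function $I_g$ is meromorphic on the connected set $\{g'\ne0\}$, so
$$M(J_g(x))=-x\quad\text{whenever $M$ is analytic at $J_g(x)\in W$.} \tag{3.3}$$
By (b) and (c), $g$ has no simple zero other than $0$. Hence
$$g(x)/x=b_1+\dots+b_kx^{k-1}+\alpha_0(b)x^k$$
has no simple zeros. A polynomial of degree at most $k$ without simple zeros has at most $k/2$ distinct zeros. Such polynomials therefore form finitely many algebraic families of dimension at most $1+k/2$. Since $b$ ranges over an open subset of $\mathbb C^k$, we get $k\le2$.

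If $k=1$, then $\alpha_0=0$, and (3.3) reads $M(b_1x,b_1)=-x$. This is Newton's method, which has been excluded.

If $k=2$, then $g(x)/x=b_1(1+b_2x/(2b_1))^2$. So (3.3) holds for all $g(x)=\lambda x(x-\eta)^2$ with $\lambda\eta\ne0$. Put $y=g(x)$, $\sigma=1/x$, and $\tau=1/(x-\eta)$. Every triple with $y\sigma\tau(\sigma-\tau)\ne0$ arises in this way, and
$$J_g(x)=y\,\bigl(1,\ \sigma+2\tau,\ (\sigma+2\tau)^2-\sigma^2-2\tau^2\bigr).$$
This expression is locally invertible in $(y,\sigma,\tau)$, so $M$ is analytic at it for a generic triple. It is unchanged when $(\sigma,\tau)$ is replaced by
$$\left(\frac{4\tau-\sigma}{3},\ \frac{2\sigma+\tau}{3}\right).$$
By (3.3), $M$ takes both values $-1/\sigma$ and $-3/(4\tau-\sigma)$ at the same point. These differ because $\sigma\ne\tau$, a contradiction. $\square$

Let $\kappa\ge1$ be the least index with $\alpha_\kappa\not\equiv0$. For $u\in W$, let
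$$f_{u,a}(z)=\sum_{j=0}^k\frac{u_j}{j!}z^j+az^{k+1}.$$
By the chain rule, $I'_{f_{u,a}}(0)=L_0(u)+aL_1(u)$, where
$$L_0=1+\sum_{j=0}^{k-1}u_{j+1}\frac{\partial M}{\partial u_j},\qquad L_1=(k+1)!\,\frac{\partial M}{\partial u_k}.$$

**Lemma 3.3.** *The function $A=-L_0/L_1$ is meromorphic on $W$ and is not identically zero. It is analytic at the points with $u_0=0$, and*
$$A(0,1!\,b_1,\dots,k!\,b_k)=\alpha_0(b).$$

*Proof.* For small $u_0$, the polynomial $f_{u,a}$ has a simple zero $\zeta=-u_0/u_1+O(u_0^2)$. We have $f_{u,a}(\zeta+x)=g_{b,a}(x)$ with $b_j=u_j/j!+O(u_0)$, and $z=0$ corresponds to $x_0=-\zeta$. By (3.1),
$$L_0+aL_1=x_0^k\bigl[(k+1)P+x_0P_x\bigr](x_0,b,a). \tag{3.4}$$
So for every $a$, the function $(L_0+aL_1)/u_0^k$ is analytic at $u_0=0$, with value $(k+1)P(0,b,a)/b_1^k$ there. By Lemma 3.1, $L_0/u_0^k$ and $L_1/u_0^k$ are analytic there, the second is nonzero, and $A=\alpha_0(b)$.

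If $A\equiv0$, then $L_0\equiv0$. So $I_{g_{b,0}}$ is constant near $0$ for all $b$, and $P(x,b,0)\equiv0$. This gives $\alpha\equiv0$, contrary to Lemma 3.2. $\square$

By (b), we may divide $Q$ by a power of $u_0$ and assume that $Q(0,\cdot)\not\equiv0$. Choose $b^*$ with $b_1^*\neq0$ so that, with $u^*(s)=(s,1!\,b_1^*,\dots,k!\,b_k^*)$,
$$\alpha_\kappa(b^*)\ne0,\qquad Q(u^*(0))\ne0,\qquad a(s):=A(u^*(s))\not\equiv0.$$
A generic $b^*$ will do. The function $a(s)$ is meromorphic on $\mathbb C$. Define
$$f_s(z)=s+b_1^*z+\dots+b_k^*z^k+a(s)z^{k+1},\qquad I_s=I_{f_s},$$
$$R(s,z)=f_s'(z)\,Q(J_{f_s}(z)).$$
Then $R$ is a polynomial in $z$, of degree at most some fixed $\ell$, and $R(0,0)\ne0$. We call $z\in\widehat{\mathbb C}$ *regular* for $s$ if $z\ne\infty$ and $R(s,z)\ne0$.

The map $I_0$ fixes $0$, and it is nonconstant by (3.2), since $\alpha_\kappa(b^*)\ne0$. So some derivative $I_0^{(j)}(0)$, $j\geq1$, is nonzero. Let $X_0$ be the set of $s$ such that $a(s)$ is finite, $R(s,0)\ne0$, $M(u^*(s))$ is finite, and $I_s^{(j)}(0)\ne0$. Then $0\in X_0$, and $\mathbb C\setminus X_0$ is closed and countable.

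By (a), $I_s(z)$ is an analytic map into $\widehat{\mathbb C}$ on the set of pairs $(s,z)$ with $s\in X_0$ and $z$ regular. It is nonconstant in $z$ for each $s$. The choice of $a(s)$ gives
$$I_s'(0)=0,\qquad s\in X_0. \tag{3.5}$$
Let $z_0(s)=0$, and define $z_{n+1}(s)=I_s(z_n(s))$ whenever $z_n(s)$ is defined and regular.

**Lemma 3.4.** *There is a constant $C$ with the following properties. For all small $s\ne0$, the points $z_n(s)$ are all defined and converge to the regular zero $\zeta(s)=-s/b_1^*+O(s^2)$ of $f_s$. They are nonzero for $n\ge1$, and*
$$-\infty<\liminf_{n\to\infty}\frac{\log|z_n-\zeta|}{(k+1)^n}\le\limsup_{n\to\infty}\frac{\log|z_n-\zeta|}{(k+1)^n}\le\log(C|s|).$$

*Proof.* Put $x_n=z_n-\zeta$, and write $f_s(\zeta+x)=g_{b,a}(x)$. As $s\to0$, we have $b\to b^*$ and $a\to\alpha_0(b^*)$. For small $s$, the disk $|x|\le|x_0|$ consists of regular points, and $|P|\le C_1^k$ on it, with $C_1$ independent of $s$. So the orbit stays in this disk, $|x_n|<|x_0|$ for $n\ge1$, and
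$$C_1|x_n|\le(C_1|x_0|)^{(k+1)^n}.$$
This proves everything except the first inequality.

For that inequality, let $\beta=\alpha_\kappa(b^*)$. By (3.2), (3.4), and (3.5),
$$a-\alpha(x_0,b)=\frac{x_0\alpha_xE}{(k+1)E+x_0E_x}=\left(\frac{\kappa}{k+1}+o(1)\right)\beta x_0^\kappa .$$
Uniformly for $|x|\le|x_0|$ we have $\alpha(x,b)-\alpha_0(b)=(\beta+o(1))x^\kappa$. Hence
$$a-\alpha_0(b)=\left(1+\frac{\kappa}{k+1}+o(1)\right)\beta x_0^\kappa,$$
and therefore
$$|a-\alpha(x,b)|\ge\left(\frac{\kappa}{k+1}-o(1)\right)|\beta||x_0|^\kappa>0,\qquad |x|\le|x_0|.$$
So $|P|\ge c^k$ on the disk for some $c=c(s)>0$, and $c|x_n|\ge(c|x_0|)^{(k+1)^n}$. $\square$

## 4. PROOF OF THEOREMS 1 AND 2

A set is *polar* (of capacity zero) if it is locally contained in the $-\infty$ set of a subharmonic function that is not identically $-\infty$. We use the following standard facts [14].

- Polar sets have no interior, and countable sets are polar.
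- Countable unions of polar sets are polar, and so are their images under nonconstant analytic maps of Riemann surfaces.
- A closed polar set does not disconnect a domain, and it is removable for subharmonic functions that are bounded above.
- A subharmonic function on $\mathbb C$ that is bounded above is constant.

We also need variants of two classical theorems, whose proofs are given in the appendix. The first is a form of the theorem of Lelong [11] and Tsuji [19].

**Lemma 4.1.** *Let $\Sigma$ be a connected Riemann surface and $\pi:\Sigma\to X_0$ an analytic map. Let $V$ be a nonempty closed analytic subset, of pure dimension one, of*
$$\Omega=\{(t,z)\in\Sigma\times\mathbb C: R(\pi(t),z)\ne0\}.$$
*Suppose that each fiber $V(t)=\{z:(t,z)\in V\}$ is discrete. Then $\{t:V(t)=\emptyset\}$ is polar.*

It provides many preimages of the marked point.

**Lemma 4.2.** *For every $q\ge0$ there are a connected Riemann surface $\Sigma$, a nonconstant analytic map $\pi:\Sigma\to X_0$, and analytic functions $p_0=0,p_1,\dots,p_q$ on $\Sigma$ such that:*

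(i) *$p_j(t)$ is regular for $\pi(t)$, and $I_{\pi(t)}(p_j(t))=p_{j-1}(t)$, for $1\le j\le q$;*

(ii) *$\mathbb C\setminus\pi(\Sigma)$ is polar;*

(iii) *at some point $o\in\Sigma$, the map $\pi$ and all the $p_j$ vanish.*

*Proof.* For $q=0$, take $\Sigma=X_0$. Suppose the lemma holds for $q$. The equation $I_{\pi(t)}(z)=p_q(t)$ defines a closed analytic curve in $\Omega$. Its fibers are discrete because each $I_s$ is nonconstant, and it contains $(o,0)$ because $I_0(0)=0$.

Let $V$ be an irreducible component through $(o,0)$, and let $\Sigma'$ be its normalization. Pull back $\pi,p_0,\dots,p_q$ to $\Sigma'$, and let $p_{q+1}$ be the coordinate $z$. Properties (i) and (iii) hold by construction. By Lemma 4.1, the projection $\Sigma'\to\Sigma$ omits only a polar set, so (ii) holds as well. $\square$

Write a meromorphic function on a disk about $0$ as $w=F_1/F_0$, where $F=(F_0,F_1)$ is analytic and never $(0,0)$. Its Ahlfors–Shimizu characteristic [10] is
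$$T(r,w)=\frac1{2\pi}\int_0^{2\pi}\log\frac{\|F(re^{i\theta})\|}{\|F(0)\|}\,d\theta=\frac1\pi\iint\frac{|w'(t)|^2}{(1+|w(t)|^2)^2}\log^+\frac r{|t|}\,dA(t).$$
For a discrete set $S$ not containing $0$, let $N(r,S)=\sum_{t\in S}\log^+(r/|t|)$. The next lemma is a form of Nevanlinna's second main theorem with an error term that is uniform in $w$.

**Lemma 4.3.** *There is an absolute constant $C_0$ with the following property. Let $1/2\le r<\rho\le1$, and let $w$ be meromorphic in $|t|<\rho$. Suppose that $w$ omits $0,1,\infty$ outside a set $S$ of $\nu<\infty$ points, with $0\notin S$. Then*
$$T(r,w)\le C_0\left(N(r,S)+\log\frac{\nu+2}{\rho-r}\right).$$

From now on we assume that the conclusion of Theorem 2 fails for some $n_0$. Remove a closed countable set from $X_0$ to get a domain $X_1$ on which

- $a(s)\ne0$, and the zeros of $f_s$ are locally analytic functions of $s$;
- $z_1(s),\dots,z_{n_0}(s)$ are defined and nonzero.

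The second condition can be arranged one index at a time. Indeed, $z_j$ is an analytic map into $\widehat{\mathbb C}$ on the complement of a closed countable set, and by Lemma 3.4 it is neither identically zero nor identically nonregular.

If $s\in X_1$ and $z_n(s)=0$ for some $n\geq1$, then $0$ lies on a cycle of period greater than $n_0$. This cycle is superattracting by (3.5). So our assumption implies
$$z_n(s)\ne0\quad\text{whenever $s\in X_1$, $n\ge1$, and $z_n(s)$ is defined.} \tag{4.1}$$

Let $U$ be the set of $s\in X_1$ for which all $z_n(s)$ are defined and converge to a regular zero $\zeta(s)$ of $f_s$. Regular zeros are simple. By Lemma 3.4, $U$ contains all points of $X_1$ near $0$.

**Lemma 4.4.** *The set $U$ is open. Each of its points has a neighborhood on which $|z_n-\zeta|\le\exp(-c2^n)$ for some $c>0$ and all large $n$. The limit*
$$G(s)=\lim_{n\to\infty}(k+1)^{-n}\log|z_n(s)-\zeta(s)|$$
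*exists and is negative and subharmonic on $U$, with the value $-\infty$ allowed.*

*Proof.* By (3.1), on a neighborhood of a point of $U$ there are constants $C\geq1$ and $n_1$ such that $C|z_{n_1}-\zeta|\le1/2$ and
$$C|z_{n+1}-\zeta|\le(C|z_n-\zeta|)^{k+1},\qquad n\ge n_1,$$
all the points involved being regular. This gives the first two assertions. It also shows that $G$ is locally the decreasing limit of the negative subharmonic functions $(k+1)^{-n}\log(C|z_n-\zeta|)$. $\square$

Fix an integer $m\ge4C_0(\ell+1)$, and apply Lemma 4.2 with $q=3m$. Replace $\Sigma$ by $\pi^{-1}(X_1)$, which is still connected. Consider a coordinate disk $D'\subset\Sigma$ on which the zeros of $f_{\pi(t)}$ are analytic, and a smaller disk $D$ with $\overline D\subset D'$.

In the next two lemmas we suppose that $\pi(D)$ meets $U$. After a Möbius change of coordinate and a shrinking of $D'$, we may assume that $D$ is the unit disk and $\pi(0)\in U$. We abbreviate $z_n(\pi(t))$ as $z_n(t)$, and similarly for $R$. Constants may depend on these data and on $r$, but not on $n$.

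**Lemma 4.5.** *The set $S_n$ of $t\in D'$ at which $z_n(t)$ is undefined has no accumulation point in $D'$, and $z_n$ extends meromorphically to $D'$. For each $r<1$,*
$$T(r,z_n)\le C\,(3/2)^n.$$

*Proof.* If $t\notin S_n$ and $z_n(t)=p_j(t)$ with $j\ge1$, then $z_{n+j}(t)=0$, contrary to (4.1). So
$$z_n(t)\ne p_j(t),\qquad t\notin S_n,\quad 1\le j\le 3m. \tag{4.2}$$
The points $p_1(t),\dots,p_{3m}(t)$ are also distinct, since $p_i(t)=p_j(t)$ with $i<j$ would give $p_{j-i}(t)=0=z_0(t)$. Divide them into $m$ triples. Let $\mu_{i,t}$ be the Möbius map sending the $i$th triple to $0,1,\infty$. It is given by an invertible matrix that is analytic in $t\in D'$.

We prove the first assertion by induction. We have $S_0=\emptyset$, and $0\notin S_n$ for all $n$. Suppose that $S_n$ has no accumulation point. By (4.2), $\mu_{1,t}(z_n(t))$ omits $0,1,\infty$ off $S_n$. By Picard's theorem, $z_n$ extends meromorphically. Write $z_n=F_1/F_0$ as above, with $\|F(0)\|=1$, and let
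$$H_n(t)=F_0(t)^{\ell+1}R\bigl(t,F_1(t)/F_0(t)\bigr).$$
This function is analytic, and $S_{n+1}=S_n\cup\{H_n=0\}$. Since $H_n(0)\neq0$, the induction is complete.

On $\overline D$ we have $|H_n|\le C\|F\|^{\ell+1}$. The points $z_n(0)$ and their limit are regular, so $|H_n(0)|\ge c>0$. Put $N_n(r)=N(r,S_n)$. Jensen's formula gives, with $C$ independent of $r\le 1$,
$$N_{n+1}(r)\le N_n(r)+(\ell+1)T(r,z_n)+C. \tag{4.3}$$

Now let $w_i(t)=\mu_{i,t}(z_n(t))$. The matrix of $\mu_{i,t}$ changes $\log\|F\|$ by a bounded amount on $\overline D$, so $|T(r,w_i)-T(r,z_n)|\le C$. By (4.2), $w_i$ takes the values $0,1,\infty$ only on a subset $S_{n,i}$ of $S_n$. *These $m$ subsets are disjoint*, because the triples are disjoint for every $t$. Apply Lemma 4.3 to each $w_i$ and average over $i$. If $\nu_n(\rho)$ is the number of points of $S_n$ in $|t|<\rho$, we get
$$T(r,z_n)\le\frac{C_0}{m}N_n(r)+C_0\log\frac{\nu_n(\rho)+2}{\rho-r}+C \tag{4.4}$$
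for $1/2\le r<\rho\le1$, with $C$ independent of $r$ and $\rho$.

Fix $r\in[1/2,1)$, and put
$$r_n=r+\frac{1-r}{n+2},\qquad \rho_n=\frac{r_n+r_{n+1}}2,\qquad y_n=N_n(r_n).$$
Then $\nu_n(\rho_n)\le y_n/\log(r_n/\rho_n)\le C(n+2)^2y_n$. By (4.4), used with the radii $r_{n+1}<\rho_n$, and by the choice of $m$,
$$T(r_{n+1},z_n)\le\frac{y_n}{4(\ell+1)}+C\log(y_n+2)+C\log(n+2). \tag{4.5}$$
Substituting in (4.3) gives
$$y_{n+1}\le\tfrac54y_n+C\log(y_n+2)+C\log(n+2)\le\tfrac43y_n+C'\log(n+2).$$
So $y_n=O((3/2)^n)$. The lemma follows from (4.5), since $T$ increases with the radius. $\square$

**Lemma 4.6.** *We have $\pi(t)\in U$ for all $t\in D$ outside a polar set.*

*Proof.* Let $\zeta(t)$ be the analytic branch of zeros on $D'$ with $z_n(0)\to\zeta(0)$. Fix $r<1$, and write $z_n=F_1/F_0$. Let $h_n$ be the harmonic function in $|t|<r$ with boundary values $\log\|F\|$. Put
$$v_n=h_n-\log\|F\|,\qquad \phi_n=\log|F_1-\zeta F_0|-h_n.$$
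Then $v_n$ is nonnegative and superharmonic, $v_n(0)=T(r,z_n)$, and $\phi_n$ is subharmonic. Moreover,
$$\phi_n+v_n=\log\frac{|z_n-\zeta|}{\sqrt{1+|z_n|^2}}\le C. \tag{4.6}$$
So $\phi_n\le C$ in $|t|<r$. By Lemma 4.4, there is a $\delta\in(0,r)$ such that $\phi_n\le-c2^n$ on $|t|\le\delta$ for large $n$. The maximum principle in the annulus gives
$$\phi_n(t)\le C-c\,2^n\,\frac{\log(r/|t|)}{\log(r/\delta)},\qquad \delta\le|t|<r.$$

By Lemma 4.5, the sum $v=\sum_n(4/7)^nv_n$ is finite at $0$. It is therefore superharmonic, and finite outside a polar set. Wherever it is finite, $v_n(t)\le(7/4)^nv(t)$. Since $7/4<2$, the left side of (4.6) then tends to $-\infty$, and $z_n(t)\to\zeta(t)$.

Discard also the countable set $\bigcup_nS_n$ and the zeros of $R(t,\zeta(t))$, a function that does not vanish at $0$. Every remaining $t$ with $|t|<r$ has $\pi(t)\in U$. Let $r$ tend to $1$ through a sequence. $\square$

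**Theorem 2.** *Let $M$ satisfy (a), (b), and (c), and exclude Newton's method when $k=1$. Then $I_f$ has superattracting cycles of arbitrarily large period as $f$ ranges over the polynomials of degree $k+1$.*

*Proof.* Suppose not, and use the notation above. The map $\pi$ of Lemma 4.2 is open and takes the value $0$, so $\pi^{-1}(U)$ is nonempty. By Lemma 4.6, its closure is open in $\Sigma$, and hence equals $\Sigma$. So Lemma 4.6 applies to every disk $D$ of the kind considered, and countably many of them cover $\Sigma$. It follows that $\Sigma\setminus\pi^{-1}(U)$ is polar. By Lemma 4.2(ii), the closed set $\mathbb C\setminus U$ is polar.

The function $G$ of Lemma 4.4 therefore extends to a subharmonic function on $\mathbb C$ that is bounded above, and so it is constant. But Lemma 3.4 gives
$$-\infty<G(s)\le\log(C|s|)$$
for all small $s\in X_1$. This is a contradiction. $\square$

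Theorem 1 is the case in which $k=1$ and $M$ is analytic on $W$.

## 5. EXAMPLES AND DISCUSSION

For the two algorithms that Chen compares numerically with Newton's method, the failure on quadratics is already visible at period one. The point $0$ is a superattracting fixed point, and is not a zero, when
$$M=-u/v+u^2/v^2,\quad f=1+z+z^2,\qquad\text{or}\qquad M=-u/v+u^2,\quad f=1+z-z^2.$$
Fixed points do not suffice in general. For $M=-(u/v)e^u$, every fixed point is a zero of $f$, and Theorem 1 still applies. The algorithm with which Chen removes the cycle $\{0,1\}$ is
$$M=-\frac uv+\frac{u^3}{v(1+2u^2)}.$$
It has poles, and it is covered by Theorem 2.

The following examples show the role of the hypotheses.

*The leading coefficient must be allowed to vary.* The function $M=-uv/(v^2-u)$ satisfies (a), (b), and (c) with $k=1$. On monic quadratics it coincides with Halley's method, which is conjugate to $w\mapsto w^3$ when the zeros are distinct. Halley's method also shows that Corollary 1 fails for $k=d=2$.

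*The correction must not depend on $z$ explicitly.* For a quadratic $f$ with $f(0)\ne0$, the iteration $z-f/(f'-f/z)$ is conjugate, by $w=1/z$, to Newton's method for $w^2f(1/w)$. It is thus generally convergent for quadratics.

*The number of derivatives matters.* McMullen's generally convergent algorithm for cubics [13] is Newton's method applied to $f/(2f'^2-3ff'')$. It has order three, but it uses $f'''$. By Corollary 1, no third-order algorithm satisfying (a) and (b) achieves this with $f,f',f''$ alone.

*Quadratic convergence cannot be dropped.* For $0<h<1$, the relaxed method $M=-hu/v$ applied to $z^2-1$ is $z\mapsto((2-h)z+h/z)/2$. It maps the right and left half-planes into themselves, with attracting fixed points $\pm1$. By the Schwarz lemma and affine invariance, it is generally convergent for quadratics.

The last example suggests a further question. If the zeros are only required to be attracting, are the relaxed Newton methods the only analytic algorithms $z+M(f,f')$ that are generally convergent for quadratics? Our proof does not decide this, since Lemmas 4.4 and 4.6 depend on the doubling of precision.

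## APPENDIX

*Proof of Lemma 4.1.* The argument adapts the one in [8, Proposition 2]. Let $Z=\{t:V(t)=\emptyset\}$ and $t_0\in\Sigma$. Choose $c\in\mathbb C$ with $(t_0,c)\in\Omega\setminus V$. For $t$ in a small disk $D$ about $t_0$, the fiber $V(t)$ avoids a fixed neighborhood of $c$. The function
$$\Phi(t,z)=\frac{R(\pi(t),z)}{(z-c)^{\ell+1}}$$
is analytic on $D\times(\widehat{\mathbb C}\setminus\{c\})$, and it vanishes exactly at the nonregular points, including $\infty$. Let
$$\psi(t)=\sup_{z\in V(t)}\log|\Phi(t,z)|,$$
so that $\psi=-\infty$ exactly on $Z\cap D$.

For each $\epsilon>0$, the part of $V$ over $D$ where $|\Phi|\ge\epsilon$ is closed in $D\times\widehat{\mathbb C}$. Hence $\psi$ is upper semicontinuous, and the supremum is attained when $t\notin Z$.

Suppose that $\psi(t_1)=\log|\Phi(t_1,z_1)|$ with $(t_1,z_1)\in V$. Near this point, $V$ is the zero set of a Weierstrass polynomial in $z$. Its roots $w_1(t),\dots,w_j(t)$ all equal $z_1$ at $t=t_1$. The product $\prod_i\Phi(t,w_i(t))$ is analytic, so
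$$\frac1j\sum_i\log|\Phi(t,w_i(t))|$$
is subharmonic. It is at most $\psi(t)$, with equality at $t_1$. So $\psi$ satisfies the local submean inequality and is subharmonic.

Consequently $Z\cap D$ is either polar or all of $D$. The interior of $Z$ is therefore both open and closed. It is empty, because $\Sigma$ is connected and $V\ne\emptyset$. Thus $Z$ is polar. $\square$

*Proof of Lemma 4.3.* We use the classical method of negatively curved metrics. All constants in this proof are absolute. Let $\lambda(t)|dt|$ be the hyperbolic metric, of curvature $-1$, on $\{|t|<\rho\}\setminus S$. The hyperbolic metric of the thrice-punctured sphere dominates a constant multiple of the spherical metric. So the Schwarz–Pick lemma gives
$$\frac{|w'|}{1+|w|^2}\le C\lambda.$$
Comparison with disks gives $\lambda(0)\ge2$ and
$$\lambda(t)\le\frac{2}{\operatorname{dist}(t,\ S\cup\{|t|=\rho\})}. \tag{A.1}$$

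The function $\log\lambda(t)+\sum_{\tau\in S}\log|t-\tau|$ has Laplacian $\lambda^2$ off $S$, and by (A.1) it is bounded above near $S$. It therefore extends subharmonically to $|t|<\rho$. Jensen's formula yields
$$\frac1{2\pi}\iint\lambda^2\log^+\frac r{|t|}\,dA\le N(r,S)+\frac1{2\pi}\int_0^{2\pi}\log\lambda(re^{i\theta})\,d\theta.$$
By (A.1), on $|t|=r$ we have
$$\lambda^{1/2}\le\sqrt2\,\Bigl((\rho-r)^{-1/2}+\sum_{\tau\in S}|t-\tau|^{-1/2}\Bigr).$$
The mean of $|t-\tau|^{-1/2}$ over this circle is bounded independently of $\tau$, since $r\ge1/2$. By concavity of the logarithm, the mean of $\log\lambda$ is at most
$$2\log\Bigl(C\bigl((\rho-r)^{-1/2}+\nu\bigr)\Bigr)\le C'\log\frac{\nu+2}{\rho-r}.$$
The lemma now follows from the area formula for $T(r,w)$. $\square$

## BIBLIOGRAPHY

1. M. Astorg, A. M. Benini, and N. Fagella, *Bifurcations for families of Ahlfors island maps*, arXiv:2410.04180.
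2. X. Buff and C. Henriksen, *On König's root-finding algorithms*, Nonlinearity **16** (2003), 989–1015.
3. J. T. Campbell and J. T. Collins, *Specifying attracting cycles for Newton maps of polynomials*, arXiv:1208.5687.
4. A. Cayley, *The Newton–Fourier imaginary problem*, Amer. J. Math. **2** (1879), 97.
5. P. Chen, *Approximate zeros of quadratically convergent algorithms*, Math. Comp. **63** (1994), 247–270.
6. A. Cordero, J. R. Torregrosa, and P. Vindel, *Dynamics of a family of Chebyshev–Halley-type methods*, arXiv:1207.3685.
7. R. Dujardin and C. Favre, *Distribution of rational maps with a preperiodic critical point*, Amer. J. Math. **130** (2008), 979–1032.
8. A. Eremenko, *Exceptional values in holomorphic families of entire functions*, arXiv:math/0503750.
9. T. Grabbel, N. Srkalovic, and D. Schleicher, *The Ehrlich–Aberth root finder is not generally convergent*, arXiv:2611.02143.
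10. W. K. Hayman, *Meromorphic functions*, Clarendon Press, Oxford, 1964.
11. P. Lelong, *Sur les valeurs lacunaires d'une relation à deux variables*, Bull. Sci. Math. (2) **66** (1942), 103–108, 112–125.
12. G. Liu, S. Pal, and S. Ponnusamy, *On the dynamics of Halley's method*, arXiv:2508.00631.
13. C. McMullen, *Families of rational maps and iterative root-finding algorithms*, Ann. of Math. (2) **125** (1987), 467–493.
14. T. Ransford, *Potential theory in the complex plane*, Cambridge Univ. Press, 1995.
15. B. Reinke, D. Schleicher, and M. Stoll, *The Weierstrass root finder is not generally convergent*, arXiv:2004.04777.
16. E. Schröder, *Ueber iterirte Functionen*, Math. Ann. **3** (1871), 296–322.
17. S. Smale, *On the efficiency of algorithms of analysis*, Bull. Amer. Math. Soc. (N.S.) **13** (1985), 87–121.
18. J. F. Traub, *Iterative methods for the solution of equations*, Prentice-Hall, 1964.
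19. M. Tsuji, *On the domain of existence of an implicit function defined by an integral relation $G(x,y)=0$*, Proc. Imp. Acad. Tokyo **19** (1943), 235–240.
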